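# Reasoning about Action: A Short Proof of a Corrected Vo–Foo Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Vo and Foo (2005) states that the plausible sets of assumptions of an action theory correspond to its canonical prioritised minimal models. We show that this is false as stated, and give a short proof of a corrected theorem covering the frame and the qualification problems together. We work with ground domain descriptions that do not mention dummy actions. The correspondence holds for all of them after two amendments: sets of assumptions are evaluated together with a history, and an action lasting several steps suspends inertia at its last step. The same argument proves the original statement for one-step actions under two explicit completeness conditions. We also obtain it for two classes of explanation and projection problems.

## 1. Motivation and Introduction

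A reasoner in a dynamic domain normally presumes that fluents keep their values and that actions achieve their effects. Formalising these presumptions leads to the frame problem and the qualification problem. One may prefer the models with the fewest unexplained events, or one may treat the presumptions as assumptions that attack one another. Vo and Foo (2005) develop both accounts and assert that they agree. This paper determines conditions under which they do, and proves the agreement briefly.

### 1.1 The Correspondence Problem

We build on the following work.

1. Bondarenko, Dung, Kowalski, and Toni (1997) provide the assumption-based frameworks in which the problem is posed.

2. Verheij (1996) introduces stage extensions, the conflict-free sets that leave a minimal set of arguments neither accepted nor attacked. Plausible sets are an assumption-based form of this idea.

3. Vo and Foo (2005) state the correspondence for the frame problem (their Theorems 1–3), and again with qualifications (their Theorems 4–6). Theirs is the only proof we know. It argues by contradiction in each direction, at each level of priority. We keep two of their ideas: unexplained events match leniently rejected assumptions, and a model can be improved by making a harmless frame assumption true.

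4. Turner (1997) supplements one-way inference rules by guessing a complete initial state, and McCain and Turner (1997) evaluate causal rules relative to a complete interpretation. Our repair applies the latter device.

### 1.2 Towards a Solution

We cannot prove the theorem at its published strength, because all six of its parts have counterexamples. The chief obstacle is that a precondition can be true in a model without being derivable. We therefore let the reasoner split into *cases*. Under the conventions of Section 3, which include the amendment for long actions, we prove the following.

1. The correspondence holds for any exhaustive family of cases satisfying two completeness conditions (Theorem 1). With a single empty case and one-step actions, the conclusion is the original statement.

2. Complete histories always satisfy these conditions, so the corrected correspondence holds for every domain (Theorem 2).

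3. The original statement holds for certain one-step domains with observed preconditions, and for certain one-step domains with a known initial state and no surprises (Theorem 3).

The proof is short because it handles all priority levels at once. Every coherent model is matched or improved, in all three criteria simultaneously, by a model of a presumable set. Selecting among the former is therefore the same as selecting among the latter.

Sections 2 and 3 give the definitions, and Section 4 the original statement and the counterexamples. Section 5 contains the results and Section 6 discusses them. Lemmas are proved where they appear, and the theorems in Appendix A.

## 2. Defeasible Reasoning by Argumentation

Fix a propositional language, a non-empty set $\mathcal{AB}$ of atoms called *assumptions*, and a set of inference rules, each with finitely many premises. We write $\vdash$ for derivability by these rules together with classical logic, and $\subset$ for strict inclusion.

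**Definition 2.1** Relative to a theory $\Sigma$, a set $\Delta\subseteq\mathcal{AB}$

- is *consistent* iff $\Sigma\cup\Delta\nvdash\mathbf{false}$;
- is *closed* iff it contains every assumption derivable from $\Sigma\cup\Delta$;
- *attacks* $\delta$ iff $\Sigma\cup\Delta\vdash\neg\delta$;
- *rejects* $\delta$ iff it is consistent and $\Delta\cup\{\delta\}$ attacks one of its own members;
- is *presumable* iff it is closed, attacks none of its members, and rejects all other assumptions.

$Lr(\Delta)$ is the set of *leniently rejected* assumptions, those that $\Delta$ rejects but does not attack.

**Lemma 1** *The presumable sets are the maximal consistent sets, and every consistent set is contained in one. If $\Delta$ is presumable, then $Lr(\Delta)$ consists of the assumptions that $\Delta$ neither contains nor attacks.*

*Proof.* An inconsistent theory derives everything. So a closed or non-empty set attacks one of its members iff it is inconsistent, and a consistent $\Delta$ rejects $\delta$ iff $\Delta\cup\{\delta\}$ is inconsistent. A maximal consistent set is closed, since adding a derivable formula preserves consistency. Both descriptions follow. Derivations are finite, so Zorn's lemma gives the extension. □

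## 3. Domain Descriptions

### 3.1 Syntax

Time points range over $\mathbb Z$ or over $\mathbb N$. Let $f$ range over a non-empty set of fluents and $l$ over fluent literals. We identify $[t]\neg f$ with $\neg[t]f$, and $\neg\neg f$ with $f$. The atoms are:

- *fluent atoms* $[t]f$;
- *action atoms* $[s,u]\alpha$, where $\alpha$ is a basic action;
- *dummy occurrences* $[s,u]da_l$, which stand for unknown events bringing about $l$;
- *frame assumptions* $[t]FA_l$, forming the set $\mathcal{AB}_{FA}$;
- *qualification assumptions* $[s,u]AQ_l$, forming the set $\mathcal{AB}_{AQ}$.

Put $\mathcal{AB}=\mathcal{AB}_{FA}\cup\mathcal{AB}_{AQ}$. Let $\Lambda$ be the set of formulas built from fluent atoms and action atoms.

**Definition 3.1** A *domain* $D$ consists of a theory $\Gamma\subseteq\Lambda$, all the *frame rules*
$$\frac{[t]l,\ [t]FA_l}{[t+1]l},$$
and any collection of *action rules* and *qualification rules*, of the respective forms
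$$\frac{\Phi,\ [s,t+1]\alpha,\ [s,t+1]AQ_l}{[t+1]l\wedge\neg[t]FA_{\neg l}}
\qquad\text{and}\qquad
\frac{\Phi}{\neg[s,u]AQ_l}.$$
Here $\Phi\subseteq\Lambda$ is a finite set of *preconditions*. The *effect* of the action rule is $[t+1]l$, and its $AQ$ premise may be absent. $D$ is an *S-domain* iff no rule mentions a qualification assumption.

REMARKS:

1. We take time expressions as already evaluated, as Vo and Foo do in proving their Observation 4, and replace schemata by their instances. Dummy occurrences are generated by the system, so they appear neither in $\Gamma$ nor in the rules.

2. Their action rule concludes $\neg[s]FA_{\neg l}$ where ours concludes $\neg[t]FA_{\neg l}$. The two agree for *one-step* actions, where $s=t$. Example 3 shows that longer actions require an amendment.

### 3.2 Semantics

**Definition 3.2** A *model* of $D$ is a truth assignment that satisfies $\Gamma$, satisfies the conclusion of each rule whose premises it satisfies, and makes an action atom true only if $\Gamma$ classically entails it.

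Vo and Foo impose the last condition on both coherent and relativised models, so we build it in. Derivation is *sound*: a model satisfying a set of formulas satisfies everything derivable from it.

We identify the dummy occurrence $[t,t+1]da_{\neg l}$ with $[t]FA_l$ when comparing sets. A model $I$ determines four sets:

- $\Delta^I$, its true assumptions;
- $U^I$, its true dummy occurrences;
- $B^I$, the *broken* assumptions $[t]FA_l$, for which $I\models[t]l\wedge\neg[t+1]l$;
- $K^I$, the *overridden* assumptions $[t]FA_l$, for which $I$ satisfies the premises of an action rule with effect $[t+1]\neg l$.

**Definition 3.3** A model $I$ is *coherent* iff $B^I\subseteq K^I\cup U^I$. It is *$\Delta$-relativised* iff
$$\Delta^I=\Delta\quad\text{and}\quad U^I=\mathcal{AB}_{FA}\setminus(\Delta\cup K^I).\tag{1}$$
$Mod_\Delta(D)$ denotes the set of $\Delta$-relativised models.

These are Vo and Foo's Definitions 5.2 and 5.4 in set notation. The frame rules give $B^I\cap\Delta^I=\emptyset$, so every relativised model is coherent.

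## 4. The Correspondence and Its Failure

Models and sets of assumptions are selected by the same procedure.

**Definition 4.1** Suppose that each member $x$ of a set $X$ has a *profile* $p(x)=(p_1(x),p_2(x),p_3(x))$, a triple of sets. Put $X_0=X$. For $i=1,2,3$, the *survivors of round $i$* are
$$X_i=\{x\in X_{i-1}\mid\text{no }x'\in X_{i-1}\text{ has }p_i(x')\subset p_i(x)\}.$$

**Definition 4.2** Give a coherent model $I$, and a set $\Delta$ presumable relative to $\Gamma$, the profiles
$$p(I)=(U^I,\ \mathcal{AB}_{AQ}\setminus\Delta^I,\ \mathcal{AB}_{FA}\setminus\Delta^I),$$
$$p(\Delta)=(Lr(\Delta)\cap\mathcal{AB}_{FA},\ \mathcal{AB}_{AQ}\setminus\Delta,\ \mathcal{AB}_{FA}\setminus\Delta).$$
The coherent models surviving all three rounds are the *canonical prioritised minimal Q-models* (CPMQMs). The presumable sets surviving all three rounds are *Q-plausible*.

This restates Vo and Foo's Definitions 5.9–5.12. All models agree on action atoms, so minimising occurrences means minimising $U^I$. We read the second clause of their Definition 5.12 as subordinate to the first, following step (iv) in their proof of Theorem 5.

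Their main result is the assertion
$$CPMQM(D)=\bigcup_{\Delta\ \text{Q-plausible}}Mod_\Delta(D),\quad\text{and no term of the union is empty.}\tag{$\star$}$$
Since $I\in Mod_\Delta(D)$ forces $\Delta=\Delta^I$, this is equivalent to the conjunction of their Theorems 4–6:

- if $I$ is a CPMQM, then $\Delta^I$ is Q-plausible;
- $\Delta$ is Q-plausible iff $Mod_\Delta(D)$ is non-empty and consists of CPMQMs;
- the equation in $(\star)$ holds.

Their Theorems 1–3 make the same three assertions for S-domains, using two simpler notions. A *plausible* set is a presumable set with minimal $Lr(\Delta)$. The *canonical prioritised minimal models* (CPMMs) result from applying rounds 1 and 3 to the coherent models satisfying all of $\mathcal{AB}_{AQ}$. These theorems need no separate treatment.

**Observation 1** *In an S-domain, the CPMQMs are the CPMMs and the Q-plausible sets are the plausible sets.*

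*Proof.* All qualification assumptions can be made true in any model without changing anything else. So rounds 1 and 2 leave exactly the coherent models with minimal $U^I$ among those satisfying $\mathcal{AB}_{AQ}$.

Likewise every presumable set contains $\mathcal{AB}_{AQ}$. So round 1 selects the plausible sets and round 2 removes none. Round 3 removes none because distinct presumable sets are incomparable. □

The following examples are S-domains, so each refutes both versions of the result.

**Example 1** Consider a shortened Stanford Murder Mystery (Baker, 1989):
$$\Gamma=\{[0]alive,\ [0,1]shoot,\ \neg[1]alive\},\qquad
\frac{[0]loaded,\ [0,1]shoot}{\neg[1]alive\wedge\neg[0]FA_{alive}}.$$
Let $\Delta=\mathcal{AB}\setminus\{[0]FA_{alive}\}$. We define two models in which the true assumptions are $\Delta$ and $alive$ holds exactly at times $t\le0$.

- In $I_1$, the gun is always loaded and there is no dummy occurrence.
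- In $I_2$, the gun is never loaded and the only dummy occurrence is $[0,1]da_{\neg alive}$.

Both satisfy (1). Every model falsifies $[0]FA_{alive}$, so $I_1$ is a CPMM. But $I_2$ is not, since $U^{I_1}\subset U^{I_2}$.

Any union of sets $Mod_{\Delta'}(D)$ containing $I_1$ also contains $I_2$. Thus $(\star)$ fails, and **no redefinition of plausibility for sets of assumptions alone can restore it**. □

**Example 2** A complete initial state does not suffice. Take
$$\Gamma=\{[0]f,\ \neg[0]g,\ [1,2]\alpha,\ \neg[2]f\},\qquad
\frac{\neg[1]f,\ [1,2]\alpha}{[2]g\wedge\neg[1]FA_{\neg g}}.$$
No consistent set contains both $[0]FA_f$ and $[1]FA_f$, and none attacks either. So every presumable set leniently rejects something.

Let $\Delta=\mathcal{AB}\setminus\{[0]FA_f\}$. The fluent literals derivable from $\Gamma\cup\Delta$ are $[0]f$, the $\neg[t]f$ with $t\ge2$, and the $\neg[t]g$ with $t\ge0$. So $\Delta$ is consistent, with $Lr(\Delta)=\{[0]FA_f\}$, and is plausible. Yet no model satisfies it. In a model, $[1]FA_f$ and $\neg[2]f$ force $\neg[1]f$, and the action rule then falsifies $[1]FA_{\neg g}$. This refutes their Theorems 2 and 5.

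Now let $I$ make $f$ true exactly for $t\le0$ and $g$ true exactly for $t\ge2$, with $U^I=\{[0]FA_f\}$ and $\Delta^I=\Delta\setminus\{[1]FA_{\neg g}\}$. This is a coherent model. Every coherent model needs a dummy occurrence to change $f$, and by the above no model satisfies a proper superset of $\Delta^I$. So $I$ is a CPMM. But $\Delta^I\subset\Delta$ is not even presumable. This refutes their Theorems 1, 3, 4 and 6. □

**Example 3** In this example only, use the original rule for a long action:
$$\Gamma=\{\neg[0]f,\ [0,2]\alpha\},\qquad\frac{[0,2]\alpha}{[2]f\wedge\neg[0]FA_{\neg f}}.$$
Every model falsifies $[0]FA_{\neg f}$ and has $K^I=\{[1]FA_{\neg f}\}$. By (1), every relativised model has a dummy occurrence. However, there is a CPMM with none: $f$ holds exactly for $t\ge2$, and the false assumptions are $[0]FA_{\neg f}$ and $[1]FA_{\neg f}$. So $(\star)$ fails. □

REMARK: Vo and Foo also assume that the rules are *well-defined* (their Definition 4.1). Our proofs do not need this condition. It passes to subsets of rules, and Example 1 uses only rules of their Yale Shooting domain, so any reading that admits that domain admits Example 1. Their appendix sometimes tests premises for consequence of $\Gamma\cup\Delta$ instead of truth in $I$. If (1) is read that way, $I_1$ is relativised to no set, and $(\star)$ still fails.

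## 5. Reasoning by Cases: The Frame and the Qualification Problems

Example 1 shows that something besides the assumptions must be selected.

**Definition 5.1** A *case* is a set $C\subseteq\Lambda$, and "over $C$" means "relative to $\Gamma\cup C$". Given a family $\mathcal C$ of cases, a *presumable pair* is a pair $(C,\Delta)$ with $C\in\mathcal C$ and $\Delta$ presumable over $C$. Its profile is
$$(L(C,\Delta),\ \mathcal{AB}_{AQ}\setminus\Delta,\ \mathcal{AB}_{FA}\setminus\Delta),$$
where $L(C,\Delta)$ is the set of frame assumptions that $\Delta$ leniently rejects over $C$. The presumable pairs surviving all three rounds are *Q-plausible*. We write $Mod_{C,\Delta}(D)$ for the set of $\Delta$-relativised models satisfying $C$.

For $\mathcal C=\{\emptyset\}$ these are the original notions.

### 5.1 Adequate Cases

Given a model $I$, form $I^+$ by making every frame assumption outside $B^I\cup K^I$ true. This is again a model. Its frame rules hold because the added assumptions are not broken. Its other rules hold because their premises are unaffected and the added assumptions are not overridden. The sets $B$ and $K$ do not change. Call $I$ *tight* iff $I=I^+$; thus $I^+$ is always tight.

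**Definition 5.2** A case $C$ is *adequate* iff

- **(A1)** every set presumable over $C$ equals $\Delta^I$ for some model $I$ satisfying $C$; and
- **(A2)** for every tight model $I$ satisfying $C$, the set $\Delta^I$ attacks every member of $K^I$ over $C$.

For $C=\emptyset$, these are general forms of two steps that Vo and Foo take without justification. Their proofs of Theorems 1, 2, 4 and 5 pass from consistency to the existence of a model. Their proof of Lemma 2 passes from true premises to an attack.

**Lemma 2** *If $\Delta$ is consistent over $C$ and attacks a frame assumption $\delta$ over $C$, then some action rule with $\neg\delta$ in its conclusion has all its premises derivable from $\Gamma\cup C\cup\Delta$.*

*Proof.* Adjoin to $\Gamma\cup C\cup\Delta$ the conclusions of all frame, action and qualification rules with derivable premises. The resulting set is satisfiable, and its classical consequences are the derivable formulas. If no rule as described exists, $\delta$ can occur in this set only as a member of $\Delta$. Some satisfying assignment then makes $\delta$ true, so $\neg\delta$ is not derivable. □

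**Lemma 3** *Let $C$ be adequate and $\Delta$ presumable over $C$. Then $Mod_{C,\Delta}(D)$ is non-empty. It consists exactly of the models $I$ satisfying $C$ with $\Delta^I=\Delta$ and $U^I=L(C,\Delta)$.*

*Proof.* Let $I$ be any model satisfying $C$ with $\Delta^I=\Delta$. By soundness $\Delta^{I^+}\supseteq\Delta$ is consistent over $C$, so $I$ is tight by the maximality of $\Delta$. By (A2), $\Delta$ attacks all of $K^I$. By Lemma 2 and soundness, it attacks no other frame assumption. Lemma 1 now gives
$$L(C,\Delta)=\mathcal{AB}_{FA}\setminus(\Delta\cup K^I),$$
and the description follows from (1). By (A1) some such $I$ exists, and its dummy occurrences can be reset freely. □

**Lemma 4** *Let $I$ be a coherent model satisfying an adequate case $C$. Then some $\Delta\supseteq\Delta^I$ is presumable over $C$ and has $L(C,\Delta)\subseteq U^I$.*

*Proof.* By Lemma 1, extend the consistent set $\Delta^{I^+}$ to a set $\Delta$ presumable over $C$. Then $\Delta$ contains every frame assumption outside $B^I\cup K^I$. It attacks all of $K^I$, by (A2) applied to $I^+$. Hence $L(C,\Delta)\subseteq B^I\setminus K^I\subseteq U^I$. □

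The last lemma is a form of the familiar principle that dominated alternatives do not affect a prioritised choice.

**Lemma 5** *In Definition 4.1, let $Y\subseteq X$. Suppose that each $x\in X$ has an $x^*\in Y$ with $p_i(x^*)\subseteq p_i(x)$ for all $i$, and that $p(x^*)=p(x)$ only if $x\in Y$. Then $X_3=Y_3$.*

*Proof.* We show by induction that $Y_i=Y\cap X_i$ and that $x\in X_i$ implies $x^*\in X_i$. Both hold for $i=0$.

Let $i\geq1$. If $x\in X_i$, then $x^*\in X_{i-1}$, so minimality gives $p_i(x^*)=p_i(x)$ and $x^*\in X_i$. If a member of $Y_{i-1}$ is eliminated in round $i$ by some $x\in X_{i-1}$, it is also eliminated by $x^*\in Y_{i-1}$. As $Y_{i-1}\subseteq X_{i-1}$, this gives $Y_i=Y\cap X_i$.

For $x\in X_3$ we have shown that $p(x^*)=p(x)$. So $X_3\subseteq Y$, and $X_3=Y_3$. □

**Theorem 1** *Let $D$ be a domain and $\mathcal C$ a family of adequate cases such that every model satisfies some member of $\mathcal C$. Then*
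$$CPMQM(D)=\bigcup_{(C,\Delta)\ \text{Q-plausible}}Mod_{C,\Delta}(D),$$
*and no term of the union is empty. In particular, $(\star)$ holds whenever $\emptyset$ is adequate.*

### 5.2 Arbitrary Domains

A case is *complete* iff it consists of exactly one literal on each fluent atom and each action atom, with the action atoms entailed by $\Gamma$ positive and the others negative. It thus records a history together with the known narrative.

**Theorem 2** *For every domain $D$, the complete cases satisfy the hypotheses of Theorem 1. For this family, sending a model $I$ to its complete case paired with $\Delta^I$ is a bijection from the CPMQMs onto the Q-plausible pairs.*

In Example 1, $\Delta$ attacks $[0]FA_{alive}$ over the case of $I_1$, but only leniently rejects it over the case of $I_2$. Round 1 eliminates the second pair, as required.

### 5.3 Recovering the Original Statement

A domain is *plain* iff $\Gamma$ consists of atoms $[t,t+1]\alpha$ and formulas built from fluent atoms, and all preconditions are built from fluent atoms. Its *live* rules are the qualification rules and the action rules whose action atom belongs to $\Gamma$.

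In a plain domain, the remaining action atoms occur neither in $\Gamma$ nor in any precondition or conclusion. So an action rule that is not live applies in no model and under no consistent set of assumptions. Our amendment for long actions is therefore immaterial here.

**Theorem 3** *The statement $(\star)$ holds for a plain domain under either of the following conditions.*

1. *$\Gamma$ is a set of literals, and contains a literal on every atom occurring in a precondition of a live rule.*
2. *Time is $\mathbb N$; $\Gamma$ contains $[0]f$ or $\neg[0]f$ for each fluent $f$; the preconditions of each live rule for $[t,t+1]\alpha$ mention only times up to $t$; and some coherent model has no dummy occurrence.*

The first class contains the Stolen Car Problem (Kautz, 1986). The second allows later observations and failed actions, and contains Vo and Foo's blocked tailpipe domain (their Example 5) with time starting at 0. Examples 1 and 2 show that neither the complete initial state nor the model without dummy occurrences can be dropped from the second condition.

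## 6. Discussion and Future Work

The agreement between the two accounts rests on Lemmas 3 and 4. Neither refers to the order of the priorities, which is why qualifications need no additional argument.

Selecting histories is more demanding than selecting assumptions alone. Example 1 shows that some extra information is needed if the model theory is to be kept, but we have not determined how little suffices. Two other approaches are relevant to that question. Beirlaen, Heyninck, and Straßer (2017) place reasoning by cases inside the arguments themselves. Hadjisoteriou and Kakas (2015), working with a different action language, add arguments for backward persistence, which is the inference missing in Example 2.

We have not treated Vo and Foo's extension to indirect effects (their Section 6 and Theorem 7).

## Appendix A

**Proof of Theorem 1.** Let $X$ be the set of coherent models. Let $Y\subseteq X$ be the union of the sets $Mod_{C,\Delta}(D)$ over all presumable pairs. By Lemma 3, each of these sets is non-empty and its members have the profile of $(C,\Delta)$. So $Y$ and the presumable pairs exhibit the same profiles. Selection depends only on profiles, so $Y_3$ is the union in the theorem.

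Given $I\in X$, choose $C\in\mathcal C$ satisfied by $I$, take $\Delta$ from Lemma 4, and choose $I^*\in Mod_{C,\Delta}(D)$. Then $p_i(I^*)\subseteq p_i(I)$ for all $i$. If the profiles are equal, then $\Delta^I=\Delta$ and $U^I=L(C,\Delta)$, so $I\in Y$ by Lemma 3. Lemma 5 yields $Y_3=X_3=CPMQM(D)$. □

**Proof of Theorem 2.** Every model satisfies exactly one complete case. Let $C$ be complete. Each premise of a rule is an assumption or a formula of $\Lambda$. Hence, if a truth assignment satisfies $C$ and has $\Delta$ as its true assumptions, every premise true in it is derivable from $C\cup\Delta$. This gives (A2).

For (A1), let $\Delta$ be presumable over $C$. Let $I$ satisfy $C$, exactly the assumptions in $\Delta$, and no dummy occurrence. Since $C$ decides every member of $\Gamma$, consistency gives $I\models\Gamma$. If the premises of a rule hold in $I$, they are derivable, and so is each conjunct of its conclusion. Such a conjunct is a fluent literal or a negated assumption. Were it false in $I$, its complement would belong to $C\cup\Delta$, contradicting consistency. So $I$ is a model.

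Theorem 1 now applies. By Lemma 3, $Mod_{C,\Delta}(D)$ has exactly one member for each presumable pair, which gives the bijection. □

**Proof of Theorem 3.** *Condition 1.* By Theorem 1 it suffices to show that $\emptyset$ is adequate. An action rule whose premises hold in a model $I$ is live, and $\Gamma$ decides its preconditions. So its premises are derivable from $\Gamma\cup\Delta^I$, which gives (A2).

For (A1), let $\Delta$ be presumable. Let the true assumptions of $I$ be $\Delta$, let its true action atoms be those in $\Gamma$, and let it have no dummy occurrence. To evaluate $[t]f$, find the least $u\ge t$ for which $\Gamma\cup\Delta$ derives $[u]f$ or $\neg[u]f$, and use that value. If there is no such $u$, use **true**.

Then $I$ satisfies $\Gamma$, every derivable fluent literal, and every derivable negated assumption. An action or qualification rule with true premises has derivable premises, so its conclusion is true. For a frame rule, suppose that $[t]l$ and $[t]FA_l$ are true. If $[t]l$ is derivable, then so is $[t+1]l$. Otherwise neither $[t]l$ nor its complement is derivable, and by construction the fluent has the same value at $t$ and $t+1$. So $I$ is a model.

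*Condition 2.* We first prove a claim.

> Let $C$ be complete or empty, and let $\Delta$ be presumable over $C$ with $L(C,\Delta)=\emptyset$. Then $\Gamma\cup\Delta$ derives a literal on every fluent atom.

This holds at time 0. Assume it for all times up to $t$, and let $\Gamma\cup\Delta\vdash[t]l$. If $[t]FA_l\in\Delta$, then $[t+1]l$ is derivable. Otherwise $\Delta$ attacks $[t]FA_l$ over $C$. By Lemma 2, some action rule with effect $[t+1]\neg l$ has its premises derivable from $\Gamma\cup C\cup\Delta$. This rule is live, and its $AQ$ premise, if present, lies in the closed set $\Delta$. Its preconditions are decided by $\Gamma\cup\Delta$ by induction, and are decided positively by consistency. So $\Gamma\cup\Delta\vdash[t+1]\neg l$, proving the claim.

For such a $\Delta$, let $C_\Delta$ be the complete case whose fluent literals are those derived from $\Gamma\cup\Delta$. If $C$ is complete, consistency forces $C=C_\Delta$. Soundness gives $Mod_{C_\Delta,\Delta}(D)=Mod_\Delta(D)$.

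For any $\Delta'\supseteq\Delta$, adjoining $C_\Delta$ to $\Gamma\cup\Delta'$ adds only derivable formulas and negations of action atoms outside $\Gamma$. In a plain domain this changes neither consistency nor attacks. Hence $(C,\Delta)\mapsto\Delta$ is a profile-preserving bijection between

- the presumable pairs with $C$ complete and $L(C,\Delta)=\emptyset$, and
- the presumable sets with $L(\emptyset,\Delta)=\emptyset$.

Apply Lemma 4 to a coherent model without dummy occurrences and to its complete case. This shows that the two collections are non-empty, so they are the survivors of round 1 on their respective sides. The bijection therefore matches Q-plausible pairs with Q-plausible sets, and $(\star)$ follows from Theorems 1 and 2. □
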